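# Policy Selection under Unknown Interference: When a Small Pilot Can Certify a Full Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI policy that is safe in a small pilot can fail at scale, because applying it to one person changes the outcomes of others. The null hypotheses of policy selection then depend on the selected set. We determine when pilots limited to a fraction $p_0<1$ of each cohort can certify a full deployment without observing the interference network. Cohorts are i.i.d., and the targeting rule comes from a finite menu. The only restriction on interference is a known bound $\Delta_r$ on the $L^r$ norm of the number of units that can affect a given unit. We give a procedure with finite-sample false discovery rate (FDR) control for every such sequence of bounds. As the number of pilot cohorts grows, oracle power is attainable uniformly in the cohort size **if and only if**
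$$\sum_{r\ge1}(r\Delta_r)^{-1/2}=\infty .$$
The criterion does not involve $p_0$. With exponential tails, a 1% pilot eventually suffices. With stretched-exponential or power-law tails, even a 99% pilot leaves a positive worst-case loss of power, and this holds for monotone threshold spillovers. Partial sums of the same series bound the required number of cohorts from both sides. For bounded degrees and $p_0<1/2$, we obtain the large-sample minimax rate, including its dependence on the degree, up to a factor $\sqrt{\log n}$.

**Keywords:** FDR Control; Policy Deployment; Interference; Quasi-analytic Functions

## 1 Introduction

An organization adopting an AI decision policy must choose whom to apply it to. Cao, Gao, Saar-Tsechansky and Yin (2026) treat this choice as multiple testing. A unit is a false discovery if it receives the AI policy and its outcome fails to exceed a threshold. Their conformal gate controls the expected share of such units among those selected, assuming that each outcome depends only on the unit's own treatment.

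That assumption matters more here than in ordinary screening, because the selected set is itself an intervention. Patients compete for the same clinicians, and assisted job seekers displace other applicants (Crépon et al., 2013). Whether a unit is a false discovery can therefore depend on who else is selected. Suppose each unit has one hidden rival and fails exactly when both receive the AI policy. A pilot on 5% of the population shows a 5% failure rate, while full deployment has FDR one. Reweighting by a unit's own treatment probability cannot detect this.

If the network is known, one can reweight entire neighborhoods. If interactions have bounded order, one can vary the pilot size and extrapolate a polynomial (Cortez, Eichhorn and Yu, 2022). Queues and cascades typically meet neither condition: influence travels along unobserved chains of unbounded length. We ask how much of this interference can be tolerated.

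**Our contribution.** We consider i.i.d. cohorts, a finite menu of targeting rules, and known moment bounds $\Delta_r$ on the number of units that influence a given unit. The network and the response functions are otherwise arbitrary.

1. We construct a capped pilot and a selection rule with finite-sample FDR control, where errors are evaluated under the deployment actually chosen (Theorem 1).
2. We prove that oracle power is attainable, uniformly in cohort size, exactly when $\sum_r(r\Delta_r)^{-1/2}$ diverges (Theorem 2). The converse covers all adaptive capped pilots and all selection rules.
3. We bound the loss of power from both sides through partial sums of this series (Theorem 3). For bounded degrees and $p_0<1/2$, we determine its large-sample rate up to a factor $\sqrt{\log n}$ (Theorem 4).

The same criterion decides whether the global average treatment effect on a binary outcome can be estimated uniformly well from such pilots.

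## 2 Related Work

### 2.1 Safe Deployment and Conformal Selection

Conformal selection controls the FDR for exchangeable data and under known covariate shift (Jin and Candès, 2023a,b). Cao et al. (2026) apply it to policy deployment. Bai and Jin (2026) extend it to general risks, and Jin and Egami (2026) control the probability of counterfactual harm. In these works, selecting one unit does not change the outcome of another.

Two recent papers study constrained deployment with spillovers. Kim, Byun and Jang (2026) obtain an asymptotic safety guarantee using an exposure mapping. Dal Torrione, Park and Forastiere (2026) give finite-sample regret bounds for stochastic policies, based on inverse-probability weighting within clusters. We use no exposure mapping, and our bounds are uniform in cluster size.

### 2.2 Experiments under Unknown Interference

Unrestricted interference prevents consistent estimation of global effects (Basse and Airoldi, 2018). Under limited interference, effects at the experimental assignment distribution can still be estimated (Sävje, Aronow and Hudgens, 2021). Varying the treated share across groups is a standard design (Hudgens and Halloran, 2008).

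The closest work is Cortez et al. (2022). They observe that bounded-order interactions make the mean outcome a polynomial in the treatment probability, and they extrapolate it without knowing the network. We start from their observation, allow unbounded order, and find the exact limit of extrapolation under moment bounds on the degree. The upper bound in Theorem 4 combines their idea with the Chebyshev design of Hoel and Levine (1964).

### 2.3 Quasi-analytic Functions and Coin Simulation

The Denjoy–Carleman theorem identifies the derivative bounds under which a function is determined by its values on an interval. We borrow two ideas from that theory: propagating smallness across scales (Bang, 1953), and building flat functions by convolving uniform densities (Hörmander, 1983, §1.3). Gaillac and Gautier (2021) use quasi-analyticity to identify random-coefficient models.

Nacu and Peres (2005) link analytic functions to coin simulations whose length has exponential tails. Holtz, Nazarov and Peres (2011) treat finite smoothness. Lemma 1 follows the complex-variable argument of Nacu and Peres, and Lemma 3 uses a Poisson product identity familiar from Beskos et al. (2006).

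## 3 Preliminaries: Deployment under Interference

### 3.1 Problem Setup

A *cohort* has $m$ units, with observed features $X_1,\dots,X_m$ and thresholds $c_1,\dots,c_m$. A deployment is a vector $z\in\{0,1\}^m$, which we identify with its support. The AI policy decides for units with $z_j=1$, and the status quo decides for the rest. Unit $j$ has potential outcome $Y_j(z)$ and failure indicator
$$L_j(z)=\mathbf 1\{Y_j(z)\le c_j\}.$$
Any randomness in the two policies is part of the cohort. There are $n$ pilot cohorts and one test cohort, drawn i.i.d. from an unknown law $P$. Dependence within a cohort is unrestricted.

Let $D_j$ be the number of coordinates other than $z_j$ on which $L_j$ depends. This *degree* counts indirect influence as well as direct contacts. Neither the degree nor the influencing units are observed.

A *gate* maps the features of a cohort to a subset of its units. An example is the top quarter under a pretrained score. We are given a menu of at most $J$ gates $A_a$, where $J$ is fixed.

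**Assumption 1 (degree envelope).** For known $1\le\Delta_1\le\Delta_2\le\cdots\le\infty$, every gate $A$ in the menu satisfies
$$\mathbb E\Big[\frac1{1\vee|A|}\sum_{j\in A}D_j^{\,r}\Big]\le\Delta_r^{\,r},\qquad r=1,2,\dots$$

### 3.2 Pilots and Deployment

In each pilot cohort, a procedure sees the features, chooses $z$, and observes all outcomes $Y_j(z)$. It may randomize and use earlier cohorts. For a fixed cap $p_0\in(0,1)$, its choice must satisfy
$$\mathbb P\big(|z|>(p_0+t)m\mid\text{history and features}\big)\le e^{-2mt^2},\qquad t>0. \tag{1}$$
This permits every design with $|z|\le p_0m$. It also permits independent assignments with probabilities at most $p_0$.

The procedure then selects a set $S$ in the test cohort, with no cap. Define
$$\mathrm{FDR}=\mathbb E\Big[\frac{\sum_{j\in S}L_j(S)}{1\vee|S|}\Big],\qquad \mathrm{Pow}=\mathbb E\Big[\frac1m\sum_{j\in S}\{1-L_j(S)\}\Big].$$
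For a level $q\in(0,1)$, a procedure is *valid* if $\mathrm{FDR}\le q$ under every law satisfying Assumption 1.

Let $\rho_a$ and $u_a$ be the FDR and power of deploying $A_a$ in full. An oracle that knows $P$ and may randomize among the gates or abstain has power
$$\mathrm{Pow}^*=\max\Big\{\sum_a\lambda_au_a:\ \lambda\ge0,\ \sum_a\lambda_a\le1,\ \sum_a\lambda_a\rho_a\le q\Big\}.$$
We study the minimax loss of power
$$R_n=\sup_{m,\ \text{menu}}\ \inf_{\text{valid procedures}}\ \sup_P\ (\mathrm{Pow}^*-\mathrm{Pow}),$$
where $P$ ranges over the laws satisfying Assumption 1. The infimum includes procedures that select sets outside the menu.

## 4 Policy Selection with FDR Control under Interference

### 4.1 Extrapolation Weights

Fix a gate $A$, and give the AI policy to each of its members independently with probability $p$. Record
$$V=\frac{\sum_{j\in A}z_jL_j(z)}{1\vee|A|},\qquad U=\frac1m\sum_{j\in A}z_j\{1-L_j(z)\}.$$
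We call their expectations, as functions of $p$, *response curves*. A pilot can measure these curves on $[0,p_0]$. Their values at $p=1$ are the FDR and power of the gate.

**Definition 1.** An *extrapolation scheme with bias $\beta$* consists of nodes $p_1,\dots,p_I\in[0,p_0]$ and nonzero real weights $\nu_1,\dots,\nu_I$ such that
$$\Big|f(1)-\sum_i\nu_if(p_i)\Big|\le\beta$$
for every response curve $f$ allowed by Assumption 1. Its *norm* is $\Gamma=\sum_i|\nu_i|$.

These signed weights take the place of the policy ratio in conformal policy selection. The single node $p_0$ with weight one always has bias at most one. Lemma 2 constructs accurate schemes by composing interpolations of decreasing degree.

### 4.2 Pilot-Calibrated Selection

Let $v$ be a known upper bound on the variances of $V$ and $U$ at all gates and nodes. The choice $v=1/4$ requires no further assumption.

**Algorithm 1.** *Input:* the gates, a scheme, an integer $N\ge1$, the bound $v$, and the level $q$.

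1. For each gate $a$ and node $i$, run $\lceil N|\nu_i|/\Gamma\rceil$ fresh pilot cohorts at probability $p_i$. Let $\bar V_{ai}$ and $\bar U_{ai}$ be the averages.
2. Set $\hat\rho_a=\sum_i\nu_i\bar V_{ai}$ and $\hat u_a=\sum_i\nu_i\bar U_{ai}$.
3. Set $\eta=\beta+\Gamma\sqrt{2Jv/N}$. If $\eta\ge q$, return $S=\varnothing$.
4. Let $\hat\lambda$ maximize $\sum_a\lambda_a\hat u_a$ subject to $\lambda\ge0$, $\sum_a\lambda_a\le1$ and $\sum_a\lambda_a\hat\rho_a\le q-\eta$.
5. Deploy gate $a$ with probability $\hat\lambda_a$. With the remaining probability, select nobody.

The algorithm obeys (1) and uses at most $J(N+I)$ pilot cohorts.

### 4.3 Non-asymptotic FDR Guarantee

**Theorem 1.** Under Assumption 1 and the variance bound $v$, for every $m$, $N$ and extrapolation scheme, Algorithm 1 satisfies
$$\mathrm{FDR}\le q,\qquad \mathrm{Pow}^*-\mathrm{Pow}\le4\eta/q.$$

*Discussion.* The guarantee accounts for all spillovers among the selected units. As usual for the FDR, it averages over the calibration data and the procedure's randomization. Power depends on whether the bias $\beta$ can be made small.

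### 4.4 When Oracle Power Is Attainable

Our lower bounds use *threshold models* in the spirit of Granovetter (1978). Features are constant, and units under the status quo never fail. A deployed unit fails when at least $t$ of $d$ contacts are deployed. The pair $(d,t)$ is random, and the contacts are sampled uniformly with replacement. In these models, enlarging a deployment can only create failures.

**Theorem 2.** For every $p_0,q\in(0,1)$, every fixed $J$, and every degree envelope,
$$\lim_{n\to\infty}R_n=0\quad\Longleftrightarrow\quad\sum_{r=1}^\infty\frac1{\sqrt{r\Delta_r}}=\infty. \tag{2}$$
If the series diverges, Algorithm 1 with suitable schemes attains the limit. If it converges, then $\inf_nR_n>0$, even when FDR control and power are required only for threshold models.

*Discussion.* An outcome that depends on $d$ random assignments has a mean that varies in $p$ on the scale $d^{-1/2}$. After a change of variable, the derivative of order $2r$ of a response curve is therefore bounded by $(Cr\Delta_r)^r$. Condition (2) is the Denjoy–Carleman condition for these bounds.

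For the converse, derivative bounds are not enough: a flat function must be produced by an actual population. We construct two threshold models whose response curves agree exactly throughout the pilot range and differ at full deployment. This works even when units draw their contacts independently. For pilots with $|z|\le p_0m$, it works at every cohort size.

Condition (2) also governs estimation. Suppose the gate that selects everyone satisfies Assumption 1. The global effect
$$\tau=\mathbb E\Big[\frac1m\sum_j\{L_j(\mathbf 1)-L_j(\mathbf 0)\}\Big]$$
can be estimated consistently from capped pilots, uniformly over $m$ and $P$, exactly when the series diverges. Appendix A.5 proves these additional statements.

### 4.5 How Many Pilot Cohorts Are Needed

Write $\theta_0=2\arcsin\sqrt{p_0}$, and define
$$H(k,K)=\sum_{r=k}^K\frac1{\sqrt{r\Delta_r}},\qquad M=2+\Big\lceil2\log\frac{4e\pi}{\theta_0}\Big\rceil,\qquad \sigma_k=1\wedge\min_{1\le r\le2k}\Big(\frac{\Delta_r}{r}\Big)^r .$$
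The factor $\sigma_k$ is positive, and it equals one if $\Delta_r\ge r$ for all $r\le2k$.

**Theorem 3.** Let $k\ge1$ and $K\ge k$ be integers, with $K=\infty$ allowed in (b).

(a) If $H(k,K)\ge35\sqrt M$ and $n\ge J(N+4K)$ for an integer $N\ge1$, then
$$R_n\le\frac4q\Big(2e^{-k}+e^{MK}\sqrt{\frac J{2N}}\Big).$$

(b) If $K\ge2k$, $H(k,K)\le(1-p_0)/1000$ and $n\le e^{2K}$, then
$$R_n\ge c\,\sigma_k\,e^{-Ck}.$$
Here $c,C>0$ depend only on $p_0$ and $q$, and the bound holds already for threshold models.

*Discussion.* In both parts, $K$ plays the role of $\log n$. When $\sigma_k=1$, the index $k$ plays the role of $\log(1/\delta)$ for a power loss $\delta$. The loss $\delta$ is thus attainable when the terms of (2) between these two indices have a large sum, and unattainable when they have a small sum. The constants in the two directions differ.

Large cohorts can substitute for many cohorts. Suppose a bound $v=O(1/m)$ is known and the series diverges. Take $N=1$ and $K=\lfloor(\log m)/(4M)\rfloor$, and let $k$ grow slowly. Theorem 1 and Lemma 2 then give vanishing loss as $m\to\infty$, using only $O(\log m)$ pilot cohorts.

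### 4.6 Minimax Rate When Degrees Are Bounded

Let $T_\Delta$ denote the Chebyshev polynomial of degree $\Delta$.

**Theorem 4.** Suppose $\Delta_r\equiv\Delta$ is a positive integer and $p_0<1/2$. Put $\Theta=T_\Delta(2/p_0-1)$. For all $n\ge1$,
$$c\min\Big\{\frac1\Delta,\ \frac{\Theta}{\sqrt{n\log(en)}}\Big\}\le R_n\le\frac{16J}{qp_0}\cdot\frac{\Theta}{\sqrt n},$$
where $c>0$ depends only on $p_0$ and $q$.

*Discussion.* For small $p_0$, the required sample size scales with $\Theta^2$, roughly $(4/p_0)^{2\Delta}$. If the influencing units were observed, one could instead reweight by the inverse probability that a unit and all its influencers in the gate are deployed. That weight has second moment at most $p_0^{-\Delta-1}$.

With an observed network, restricting those weights to units of degree at most $d$ adds bias at most $\Delta_1/d$. A finite mean degree would then suffice for consistency. The stronger condition (2) is the cost of not observing the network.

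## 5 Examples

| Envelope $\Delta_r$ | Typical degree tail | Minimax loss $R_n$ |
|---|---|---|
| $\Delta$ | bounded | as in Theorem 4, if $p_0<1/2$ |
| $\Delta r$ | exponential | polynomial decay |
| $r\log^a(er)$, $0<a\le2$ | $\exp(-d/\log^ad)$ | tends to zero |
| $r\log^a(er)$, $a>2$ | $\exp(-d/\log^ad)$ | bounded away from zero |
| $r^{1/\gamma}$, $0<\gamma<1$ | $\exp(-d^\gamma)$ | bounded away from zero |
| infinite for large $r$ | power law | bounded away from zero |

The last four rows follow directly from (2). Exponential tails are typical of subcritical cascades with light-tailed offspring. For $\Delta_r=\Delta r$ and an integer $\ell\ge1$,
$$\frac{\log\ell}{\sqrt\Delta}\le H(k,\ell k)\le\frac{1+\log\ell}{\sqrt\Delta}.$$
Use $\ell=\lceil e^{35\sqrt{M\Delta}}\rceil$ in Theorem 3(a) and $\ell=\lfloor e^{(1-p_0)\sqrt\Delta/1000-1}\rfloor$ in Theorem 3(b), each with $k$ of order $(\log n)/\ell$. For all sufficiently large $\Delta$, this gives
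$$c\,n^{-\exp(-c\sqrt\Delta)}\le R_n\le C\,n^{-\exp(-C\sqrt\Delta)},$$
with constants depending on $p_0$, $q$ and $J$. Reaching a fixed, sufficiently small loss therefore takes a number of cohorts that is doubly exponential in $\sqrt\Delta$.

## 6 Discussion

Under a known degree envelope, finite-sample FDR control survives interference, even though the hypotheses depend on the selected set. Whether it can be achieved with oracle power depends on the tail of the degree distribution, through the series in (2). The pilot cap affects the sample size but not this conclusion.

The results have several limits:

- The envelope must be supplied in advance.
- The pilot cohorts are protected by the cap, not by an FDR guarantee.
- The power benchmark is a finite menu of gates.
- The lower bounds are worst-case. The positive loss in Theorem 2 can be small, and structure such as additive spillovers can remove it.

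Sharp constants in Theorem 3 remain open, as does the corresponding theory for rollouts that raise the cap in stages.

## Appendix A: Proofs

### A.1 Notation and preliminary results

A curve $f$ is *generated with degree $d$* if
$$f(p)=\mathbb E\,\chi(B_1,\dots,B_d).$$
Here $d\ge0$ is a random integer and $\chi:\{0,1\}^d\to\{0,1\}$ is a random function. The $B_l$ are i.i.d. Bernoulli$(p)$, independent of $(d,\chi)$. Let $\mathcal F$ be the class of curves generated with a bounded $d$ satisfying $\mathbb Ed^r\le(2\Delta_r)^r$ for all $r$.

Every response curve belongs to $\mathcal F$. For $V$, draw a cohort and a uniform member $j$ of the gate. Let $\chi$ be $z_jL_j(z)$ as a function of the relevant assignments inside the gate. For $U$, draw each member with probability $1/m$ and use $z_j\{1-L_j(z)\}$. Assign any leftover probability to $d=0$ and $\chi=0$. In both cases $d\le D_j+1\le m$, and Minkowski's inequality gives $\|d\|_r\le\Delta_r+1\le2\Delta_r$.

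We write $G_{d,t}(p)=\mathbb P\{\mathrm{Bin}(d,p)\ge t\}$. This function is nondecreasing and $d$-Lipschitz on $[0,1]$.

### A.2 Lemmas

**Lemma 1 (smoothness).** For $f\in\mathcal F$, let $F(\theta)=f(\sin^2(\theta/2))$. For all real $\theta$ and integers $k\ge1$,
$$\frac{|F^{(2k)}(\theta)|}{(2k)!}\le\Big(\frac{e\Delta_k}{k}\Big)^k.$$

*Proof.* Condition on $(d,\chi)$. If $d=0$, the curve is constant. Otherwise it is the polynomial $\sum_x\chi(x)p^{|x|}(1-p)^{d-|x|}$. At complex $p$, its modulus is at most $(|p|+|1-p|)^d$. For $p=\sin^2((\theta+iy)/2)$,
$$|p|+|1-p|=\cosh y\le e^{y^2/2}.$$
Cauchy's estimate on a circle of radius $\sqrt{2k/d}$ bounds the Taylor coefficient of order $2k$ by $(ed/2k)^k$. Take expectations. ∎

**Lemma 2 (extrapolation).** If $K<\infty$ and $H(k,K)\ge35\sqrt M$, there is a scheme with at most $4K$ nodes, norm at most $e^{MK}$, and bias at most $2e^{-k}$ over all of $\mathcal F$.

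*Proof.* We work with $F$ from Lemma 1, and extend from $[0,\theta_0]$ to $\pi$. Put $\gamma=\theta_0/\pi$ and $\kappa=2\log(4e/\gamma)$, so that $\kappa\le M-2$.

*Step 1: one extension.* Fix an integer $s\ge1$ with $\Delta_s<\infty$ and a point $a\ge\theta_0$. Set
$$\ell_s=\min\Big\{\pi,\ \frac1{2e}\sqrt{\frac s{\Delta_s}}\Big\},\qquad r=2s,\qquad x_i=a-\frac{i\gamma\ell_s}{r}\quad(1\le i\le r).$$
These nodes lie in $[0,a]$. For $x\in(a,a+\ell_s]$, let $w_i(x)$ be their Lagrange weights. Since $|x-x_i|\le2\ell_s$,
$$\sum_i|w_i(x)|\le\sum_{i=1}^r\frac{(2r/\gamma)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(4r/\gamma)^{r-1}}{(r-1)!}\le\Big(\frac{4e}\gamma\Big)^{r-1}\le e^{\kappa s}.$$
The interpolation remainder formula and Lemma 1 give
$$\Big|F(x)-\sum_iw_i(x)F(x_i)\Big|\le(2\ell_s)^{2s}\Big(\frac{e\Delta_s}s\Big)^s\le e^{-s}.$$

Suppose each value of $F$ on $[0,a]$ is approximated by a fixed linear combination of values on $[0,\theta_0]$, with error at most $\beta$ and norm at most $\Gamma$. Substituting these combinations gives the same property on $[0,a+\ell_s]$, with error $e^{\kappa s}\beta+e^{-s}$ and norm $e^{\kappa s}\Gamma$.

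*Step 2: decreasing scales.* Let $s_t=M^tk$. Let $t^*$ be the largest index with $s_{t^*}\le K$ and $\Delta_{s_{t^*}}<\infty$. It exists because $H(k,K)>0$. Start from $a=\theta_0$, $\beta=0$ and $\Gamma=1$, and apply Step 1 with $s_{t^*},\dots,s_0$ in that order.

By induction, the error after scale $s_t$ is at most
$$e^{\kappa s_t}\cdot2e^{-Ms_t}+e^{-s_t}\le2e^{-s_t}.$$
The final norm is at most $\exp(\kappa\sum_ts_t)\le\exp\{\kappa KM/(M-1)\}\le e^{MK}$. The total number of interpolation nodes is $2\sum_ts_t\le4K$.

*Step 3: distance covered.* Monotonicity of the envelope gives
$$35\sqrt M\le H(k,K)\le\sum_{t\le t^*}\Delta_{s_t}^{-1/2}\sum_{r<Ms_t}r^{-1/2}\le2\sqrt M\sum_{t\le t^*}\sqrt{s_t/\Delta_{s_t}}.$$
Since $35>4e\pi$, it follows that $\sum_t\ell_{s_t}\ge\pi$. The extension therefore reaches $F(\pi)=f(1)$. ∎

The next lemma builds a flat function from threshold responses while controlling the moments of the degree.

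**Lemma 3 (hidden spillovers).** Let $0<h<1/3$ and $K\le\infty$. Let $(E_r)_{r\le K}$ be finite, positive and nondecreasing, with
$$\sum_{r\le K}(rE_r)^{-1/2}\le\frac h{4e}.$$
Put $W=300/h^2$. There are real numbers $w_{d,t}$, $1\le t\le d$, such that $\varphi=\sum_{d,t}w_{d,t}G_{d,t}$ vanishes on $[0,1-2h]$, satisfies $\varphi(1)=1$, and
$$\sum_{d,t}|w_{d,t}|\le W,\qquad\sum_{d,t}d^s|w_{d,t}|\le W(2E_s)^s\quad\text{for all integers }1\le s\le K.$$

*Proof.* Put $b_r=\sqrt{rE_r}$. Monotonicity gives $r/b_r\le\sum_{i\le r}1/b_i<1$, so $E_r\ge r$ and $b_r\ge r$.

*Step 1: a flat function.* Let $Z$ be a sum of independent centered uniform variables: three of half-width $h/6$, and two of half-width $e/b_r$ for each $r\le K$. Then $|Z|\le h$. Define
$$\varphi(p)=\mathbb P(|p-1-Z|\le h).$$
This function is continuous, vanishes for $p\le1-2h$, and equals one at $p=1$.

For $\omega\ne0$, let $R=R(\omega)$ be the number of $r\le K$ with $b_r\le|\omega|$. This number is finite. The bound $|\sin x/x|\le1\wedge|x|^{-1}$ and Fourier inversion give $\varphi(p)=\int\hat\varphi(\omega)e^{i\omega p}\,d\omega$, where
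$$|\hat\varphi(\omega)|\le\Big\{1\wedge\Big(\frac6{h|\omega|}\Big)^3\Big\}\,e^{-2R}\,\Pi(\omega),\qquad\Pi(\omega)=\prod_{r\le R}\frac{b_r^2}{\omega^2}\le1. \tag{3}$$

*Step 2: each frequency as a combination of thresholds.* Set $\Lambda=\omega^2/(R+1)$ and $\zeta=1+i\omega/\Lambda$. If $d\sim\mathrm{Poisson}(\Lambda)$ and $B\sim\mathrm{Bin}(d,p)$, then $\mathbb E\zeta^B=e^{i\omega p}$. Also,
$$\zeta^B=1+\sum_{t=1}^d(\zeta-1)\zeta^{t-1}\mathbf 1\{B\ge t\}.$$
Hence, for $p\in[0,1]$,
$$e^{i\omega p}=1+\sum_{d,t}\alpha_{d,t}(\omega)G_{d,t}(p),\qquad\alpha_{d,t}(\omega)=e^{-\Lambda}\frac{\Lambda^d}{d!}(\zeta-1)\zeta^{t-1}. \tag{4}$$

Let $\mu=\Lambda|\zeta|=\sqrt{\Lambda^2+\omega^2}$, so that $\mu\le\Lambda+(R+1)/2$. Since $|\zeta|\ge1$,
$$\sum_{t=1}^d|\alpha_{d,t}|\le|\omega|e^{-\Lambda}\frac{\mu^{d-1}}{(d-1)!}.$$
For $Q\sim\mathrm{Poisson}(\mu)$, we have $\mathbb E(1+Q)^s=\mathbb EQ^{s+1}/\mu\le(\mu+1)\cdots(\mu+s)$. The inequality holds because Stirling numbers of the second kind are bounded by the unsigned ones of the first kind. For $1\le s\le K$, it follows that
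$$\sum_{d,t}d^s|\alpha_{d,t}|\le|\omega|e^{(R+1)/2}(\mu+s)^s\le|\omega|e^{R+1}(\Lambda+s)^s\le|\omega|e^{R+1}\{2(\Lambda\vee E_s)\}^s. \tag{5}$$
For $s=0$, the sum is at most $|\omega|e^{R+1}$.

*Step 3: moment bounds.* We claim that $\Pi(\omega)(\Lambda\vee E_s)^s\le E_s^s$. Since $\Pi\le1$, it suffices to bound $\Pi\Lambda^s$.

- If $s>R$, then $|\omega|<b_{R+1}$, so $\Lambda<E_{R+1}\le E_s$.
- If $s\le R$, then $\Pi\le(b_s^2/\omega^2)^s$, so $\Pi\Lambda^s\le\{sE_s/(R+1)\}^s\le E_s^s$.

Combining the claim with (3) and (5) gives
$$\int|\hat\varphi|\sum_{d,t}d^s|\alpha_{d,t}|\,d\omega\le e(2E_s)^s\int|\omega|\Big\{1\wedge\Big(\frac6{h|\omega|}\Big)^3\Big\}d\omega=\frac{108e}{h^2}(2E_s)^s\le W(2E_s)^s.$$
For $s=0$, the same calculation gives the bound $W$. We may therefore integrate (4) against $\hat\varphi$ term by term. The constant term contributes $\varphi(0)=0$. Take $w_{d,t}=\operatorname{Re}\int\hat\varphi\,\alpha_{d,t}\,d\omega$. ∎

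**Lemma 4 (from two curves to a loss of power).** Let $g_0,g_1$ be generated with degrees satisfying $\mathbb Ed^r\le\Delta_r^r$ for all $r$, and let both be $(1-q)/2$-Lipschitz. Suppose that, for some $0<\delta\le1/2$ and $\bar p>p_0$,
$$q/2\le g_0\le g_0(1)=q,\qquad g_1(1)\ge q+\delta,\qquad\sup_{[0,\bar p]}|g_1-g_0|\le\varepsilon.$$
If $n\varepsilon^2\log(2e/\delta)\le q^2(1-q)^2$, then $R_n\ge(1-q)\delta/30$.

*Proof.* Use constant features, thresholds zero, and the single gate that selects everyone. Under $P_i$, draw the pair $(d,\chi)$ generating $g_i$ and independent uniform indices $I_1,\dots,I_d\in\{1,\dots,m\}$. Set
$$\xi(z)=\chi(z_{I_1},\dots,z_{I_d}),\qquad Y_j(z)=1-z_j\xi(z).$$
Then $D_j\le d$, so Assumption 1 holds. For each fixed $z$, the bit $\xi(z)$ is exactly Bernoulli$(g_i(|z|/m))$. A pilot cohort reveals at most this bit, and we may assume that it is always revealed.

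Consider a procedure that controls the FDR under $P_1$. Put $\hat p=|S|/m$ and $\psi=1-\hat p$. The oracle power under $P_0$ is $1-q$. By the Lipschitz bound, the loss of power under $P_0$ is
$$\mathbb E_0\big[(1-\hat p)(1-q)-\hat p\{q-g_0(\hat p)\}\big]\ge\frac{1-q}2\,\mathbb E_0\psi. \tag{6}$$
For every $p\in[0,1]$, we have $g_1(p)\mathbf 1\{p>0\}\ge g_1(1)-(1-p)$. FDR control under $P_1$ therefore gives $\mathbb E_1\psi\ge\delta$.

Let $\mathcal E$ be the event that every pilot has $|z|\le\bar pm$. By (1), we can choose $m$, independently of the procedure, so large that $\mathbb P_1(\mathcal E^c)\le\delta/2$.

The likelihood ratio of one bit is
$$1+\frac{(g_1-g_0)(\xi-g_0)}{g_0(1-g_0)},$$
with the curves evaluated at $|z|/m$. Here $g_0(1-g_0)\ge q(1-q)/2$. Let $\mathcal L$ be the product of the $n$ ratios, and put $s=\log(2e/\delta)\ge2$. The inequality $1+x\le e^x$, Hoeffding's lemma and successive conditioning give
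$$\mathbb E_0[\mathcal L^s\mathbf 1_{\mathcal E}]\le\exp\Big\{\frac{ns^2\varepsilon^2}{2q^2(1-q)^2}\Big\}\le e^{s/2}.$$
By Hölder's inequality and $0\le\psi\le1$,
$$\delta/2\le\mathbb E_1[\psi\mathbf 1_{\mathcal E}]\le e^{1/2}(\mathbb E_0\psi)^{1-1/s}.$$
Since $s-1=\log(2/\delta)\ge1$, this yields $\mathbb E_0\psi\ge\delta/(2e^2)$. Substitute into (6) and use $4e^2<30$. ∎

### A.3 Proof of Theorem 1

The case $\eta\ge q$ is immediate, so assume $\eta<q$. Each of the at most $2J$ estimates has bias at most $\beta$ and variance at most
$$\sum_i\frac{\nu_i^2v}{N|\nu_i|/\Gamma}=\frac{\Gamma^2v}N.$$
Let $\epsilon$ be their largest absolute error. Bounding the maximum of the centered errors by their Euclidean norm gives $\mathbb E\epsilon\le\eta$. The test cohort is independent of $\hat\lambda$, so
$$\mathrm{FDR}=\mathbb E\sum_a\hat\lambda_a\rho_a\le q-\eta+\mathbb E\epsilon\le q.$$

Let $\lambda^*$ be an oracle solution, and put $t=(q-\eta)/(q+\epsilon)$. Then $t\lambda^*$ is feasible in step 4 of the algorithm. Consequently,
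$$\sum_a\hat\lambda_au_a\ge t\,\mathrm{Pow}^*-2\epsilon\ge\mathrm{Pow}^*-\frac{\eta+\epsilon}q-2\epsilon.$$
Taking expectations bounds the loss by $2\eta/q+2\eta\le4\eta/q$. ∎

### A.4 Proof of Theorem 3

Part (a) follows from Lemma 2 and Theorem 1 with $v=1/4$. We prove part (b).

*Step 1: a working envelope.* Put $h=(1-p_0)/3$ and $B=2(16e/h)^2$. Define
$$E_r=kB\quad(r\le2k),\qquad E_r=\min\{\Delta_r/(2e),\ C'r^3\}\quad(2k<r\le K).$$
The large constant $C'$ serves only to keep the entries finite.

By hypothesis, $k/\sqrt{2k\Delta_{2k}}\le H(k,K)\le3h/1000$. This implies $\Delta_{2k}/(2e)\ge kB$. For large $C'$, the sequence $(E_r)$ is therefore nondecreasing, and
$$\sum_{r\le K}(rE_r)^{-1/2}\le2\sqrt{2/B}+\sqrt{2e}\,H(k,K)+\frac2{\sqrt{C'}}\le\frac h{4e}.$$
Apply Lemma 3.

If $K<\infty$, discard the coefficients with $d>\Delta_K$. Since $2E_K\le\Delta_K/e$, Markov's inequality bounds their total absolute value by $We^{-K}$. If $K=\infty$, discard nothing. Let $w^+$ and $w^-$ be the positive and negative parts of the remaining coefficients.

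*Step 2: two threshold models.* Put $\delta_0=c_1\sigma_k(eB^2)^{-k}$. The constant $c_1=c_1(p_0,q)$ is small enough that $c_1W\le\min(q,1-q)/2$. Define
$$g_0=\alpha+\delta_0\sum w^-_{d,t}G_{d,t},\qquad g_1=\alpha+\delta_0\sum w^+_{d,t}G_{d,t},\qquad\alpha=q-\delta_0\sum w^-_{d,t}.$$
Both are mixtures of threshold responses. Mass $\alpha\in[q/2,q]$ goes to the degree-zero rule that always fails. The leftover mass goes to the degree-zero rule that never fails. Moreover, $q/2\le g_0\le g_0(1)=q$.

We check that the $s$th moment of the degree is at most $\Delta_s^s$.

- For $s\le2k$, it is at most $\delta_0W(2kB)^s$. This suffices because
$$(2kB/\Delta_s)^s=B^s(2k/s)^s(s/\Delta_s)^s\le B^{2k}e^k/\sigma_k.$$
- For $2k<s\le K$, it is at most $\delta_0W(\Delta_s/e)^s$.
- For $s>K$, every retained degree is at most $\Delta_K\le\Delta_s$.

The first-moment bound also shows that both curves have Lipschitz constant at most $2kB\delta_0W\le c_1W\le(1-q)/2$.

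*Step 3: comparison.* We have $|g_1-g_0-\delta_0\varphi|\le\delta_0We^{-K}$, and $\varphi$ vanishes on $[0,p_0+h]$. If $We^{-K}\le1/2$, the curves meet the conditions of Lemma 4 with
$$\bar p=p_0+h,\qquad\delta=\delta_0/2,\qquad\varepsilon=2\delta_0We^{-K}.$$
If $We^{-K}>1/2$, the constant curves $q$ and $q+\delta_0$ meet them with the same parameters.

For $n\le e^{2K}$,
$$n\varepsilon^2\log(2e/\delta)\le4W^2\delta_0^2\log(4e/\delta_0)\le4W^2c_1^2\log(4e/c_1).$$
This is at most $q^2(1-q)^2$ once $c_1$ is small enough. Lemma 4 gives $R_n\ge(1-q)\delta_0/60$, which has the stated form. ∎

### A.5 Proof of Theorem 2

Suppose the series diverges. For every $k$, there is a finite $K$ with $H(k,K)\ge35\sqrt M$. Letting $N\to\infty$ in Theorem 3(a) gives $\limsup_nR_n\le8e^{-k}/q$. Since $k$ is arbitrary and $R_n\ge0$, we obtain $R_n\to0$.

Suppose the series converges. Choose $k$ with $H(k,\infty)\le(1-p_0)/1000$. Theorem 3(b) with $K=\infty$ gives a positive lower bound, for threshold models, that does not depend on $n$. ∎

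*The additional statements in Section 4.4.* When $K=\infty$, the curves $g_0$ and $g_1$ agree exactly on $[0,p_0+h]$. Let each unit draw its own threshold rule and contacts independently. Given $z$, the failures of deployed units are i.i.d. Bernoulli$(g_i(|z|/m))$. The two pilot laws thus agree on $\mathcal E$, while the formulas for FDR and power in Lemma 4 are unchanged. Hence $\mathbb E_0\psi\ge\delta-\mathbb P_1(\mathcal E^c)$. If $|z|\le p_0m$ always, the last probability is zero for every $m$.

The global effects of these two laws differ by $\delta_0$. For each $n$, the total variation distance between their pilot laws tends to zero as $m\to\infty$. Uniformly consistent estimation of $\tau$ is therefore impossible when the series converges.

When the series diverges, note that $f(p)=\mathbb E[m^{-1}\sum_jL_j(z)]$ belongs to $\mathcal F$ by the argument in A.1. Lemma 2 estimates $f(1)$ with arbitrarily small uniform bias and with variance tending to zero. Cohorts with no deployment estimate $f(0)$. The difference estimates $\tau$. ∎

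### A.6 Proof of Theorem 4

*Upper bound.* A constant envelope forces $D_j\le\Delta$ almost surely for every member of every gate. Response curves are therefore polynomials of degree at most $\Delta+1$.

Interpolate at the $\Delta+2$ extremal points of $T_{\Delta+1}(2p/p_0-1)$ in $[0,p_0]$. This scheme has zero bias. Its weights at $p=1$ alternate in sign, so applying it to that Chebyshev polynomial gives
$$\Gamma=T_{\Delta+1}(2/p_0-1)\le4\Theta/p_0.$$
If $n\ge2J(\Delta+3)$, take $N=\lfloor n/J\rfloor-\Delta-2\ge n/(2J)$ and $v=1/4$ in Theorem 1. Otherwise the claimed bound exceeds one, because $\Theta\ge3^\Delta\ge\sqrt{2\Delta+6}$, and selecting nobody suffices.

*Lower bound.* Choose $\bar p\in(p_0,1/2]$ with $T_\Delta(2/\bar p-1)\ge\Theta/2$. Let $x_1,\dots,x_\Delta\in(0,\bar p)$ be the roots of $T_\Delta(2p/\bar p-1)$. For $0<\delta\le\min(q,1-q)$, put $g_0\equiv q$ and
$$g_1(p)=q+\delta\prod_{l=1}^\Delta\frac{p-x_l}{1-x_l}=q+\delta\,\frac{T_\Delta(2p/\bar p-1)}{T_\Delta(2/\bar p-1)}.$$
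Since $x_l\le1/2$, each factor has modulus at most one on $[0,1]$ and slope at most two. Thus $g_1$ is $2\Delta\delta$-Lipschitz. It is generated with degree $\Delta$ by
$$\chi(B_1,\dots,B_\Delta)=\mathbf 1\Big\{U_0\le q+\delta\prod_{l}\frac{B_l-x_l}{1-x_l}\Big\},\qquad U_0\sim\mathrm{Unif}[0,1].$$
On $[0,\bar p]$, we have $|g_1-g_0|\le\varepsilon:=2\delta/\Theta$.

Let $y=1\wedge\big(\Theta/\sqrt{n\log(en)}\big)$, which is at least $1/n$. Take $\delta=c_2\min\{1/\Delta,y\}$. The function $x^2\log(2e/x)$ increases on $(0,1]$, so
$$n\varepsilon^2\log(2e/\delta)\le\frac{4c_2^2ny^2}{\Theta^2}\log\frac{2e}{c_2y}\le4c_2^2\{1+\log(2/c_2)\}.$$
For sufficiently small $c_2=c_2(q)$, all conditions of Lemma 4 hold. Hence $R_n\ge(1-q)\delta/30$. ∎
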